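# Jacobian spectra at all equilibria of nonlinear networks with partially random connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearizing a nonlinear network with a random $N\times N$ coupling matrix $J$ about an equilibrium gives a Jacobian of the form $M+LJR$. Ahmadian, Fumarola and Miller computed the eigenvalue density of such matrices for deterministic $M$, $L$ and $R$, and pointed out that at an equilibrium these matrices depend on $J$. We prove that their formula survives this dependence. Suppose the entries of $\sqrt N J$ are iid with mean zero, variance one and a bounded density. Then, with probability tending to one, the formula holds simultaneously at all equilibria, however numerous, at which $L$ and $R$ are invertible and certain polynomial bounds in $N$ hold. The nonlinearity and the mean connectivity are otherwise arbitrary. We deduce a form of May's bound for all Lotka–Volterra equilibria of bounded mean abundance. Assuming also a finite fourth moment, we treat the network $\dot x=-x+(W+gJ)\tanh x$, where $W$ is any matrix of bounded norm whose symmetric part is bounded above by a constant less than one. Its threshold for the existence of a stable equilibrium is $g\sup_\omega\|(1+i\omega-W)^{-1}\|_F=1$, in the normalized Frobenius norm. Above it, every equilibrium has a number of unstable directions proportional to $N$.

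## I. INTRODUCTION

Random matrices enter ecology and neuroscience mainly as Jacobians. One linearizes a large nonlinear system about an equilibrium and reads its stability from the spectrum of a random matrix [1,2]. In the usual models this matrix has the form $A=M+LJR$. Here $J$ has independent, identically distributed (iid) entries, and $M$, $L$, $R$ contain the mean connectivity and the abundances or gains at the equilibrium. Ahmadian, Fumarola and Miller (AFM) found the eigenvalue density of $A$ for general deterministic $M$, $L$ and $R$ [3]. For such deterministic data, universality was proved in Ref. [4]. The AFM formula has since been applied at equilibria of neural networks [5,6] and ecosystems [7].

These applications share a gap, which AFM identify at the end of their Sec. II C 3. The equilibrium is a function of $J$, and so are $M$, $L$ and $R$. Simulations suggest that this does not affect the density. It cannot be dismissed on general grounds, however. By a theorem of Friedland [8], for every $J$ there is a complex diagonal $M$ such that $M+J$ is nilpotent, whereas the AFM distribution never has an atom. Moreover, a network can have exponentially many equilibria [6,9], so a statement about all of them must exclude very rare coincidences. The dependence is also known to move outlying eigenvalues [10].

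We show that the AFM density is nevertheless correct at all equilibria at once, under the hypotheses of Sec. II. We then use it to decide stability.

Earlier work treats special models. For homogeneous isotropic Gaussian vector fields, the Jacobian at a point is independent of the field there, and equilibria can be counted by their instability index [11,12]; see also Ref. [13]. Spectra and instability of equilibria have been computed by the methods of statistical physics for the Gaussian tanh network [6] and for Lotka–Volterra systems [10,14]. The preprint [15] also concerns equilibria of random recurrent networks. We have not been able to examine its full text, and we claim no priority for the unstructured Gaussian case of Theorem 3 below. Rigorous results on Jacobians that depend on the weights through finitely many matrix–vector products [16] concern singular values. These do not determine the eigenvalues of a nonnormal matrix.

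The proof uses Girko's Hermitization [4,17] and a counting bound of Kac–Rice type. Counting costs a factor $N^{O(N)}$, so the AFM formula must be shown to fail with much smaller probability than the inverse of this factor. A bound on the least singular value at one spectral parameter $z$ is too weak for this. The main new step is to test a single row of $J$ against approximate eigenvectors at $\sqrt N$ values of $z$ simultaneously.

Section II states the results. Section III derives the spectral density, Sec. IV the instability criterion, and Sec. V the examples. Two auxiliary estimates are proved in the appendices.

## II. SUMMARY OF RESULTS

Throughout, $J_{ij}=X_{ij}/\sqrt N$, where the $X_{ij}$ are iid copies of a fixed real random variable $X$ with **mean zero, variance one and a bounded density** $p$. Gaussian laws and standardized log-normal laws are examples. We study networks

$$\dot x=L(x)\,[J\phi(x)-h(x)],\qquad x\in\Omega\subset\mathbb R^N, \tag{2.1}$$

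where $\Omega$ is open, and the vectors $\phi,h$ and the matrix $L$ are deterministic $C^1$ functions that may depend on $N$. Any system $\dot x=f(x)+L(x)J\phi(x)$ with $C^1$ coefficients and invertible $L$ has this form. An equilibrium is a solution of $J\phi(x)=h(x)$. The Jacobian there is

$$A=M+LJR,\qquad M=-L\,Dh(x),\qquad R=D\phi(x). \tag{2.2}$$

We write $|v|$ for the Euclidean norm, $\|B\|$ for the operator norm, $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and $\|B\|_F^2=\operatorname{tr}BB^\dagger$. "With high probability" means with probability tending to one as $N\to\infty$. The letters $c,C$ denote positive constants that do not depend on $N$ or on the network, given the stated parameters.

Fix $K\ge1$. A triple $(M,L,R)$ is *admissible* if $L$ and $R$ are invertible and

$$\|RL\|\le N^K,\qquad \|RMR^{-1}\|\le N^K. \tag{2.3}$$

A state $x$ is *regular* if its triple is admissible and

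$$|x|,\quad |\phi(x)|^{-1},\quad \|Dh(x)\|,\quad \|R\|\ \le N^K. \tag{2.4}$$

No bound on $L^{-1}$ or $R^{-1}$ alone is required. Saturated neurons and very rare species are therefore allowed.

### A. Spectral density

Let $M_z=L^{-1}(z-M)R^{-1}$, and define

$$U(z)=\max_{t\ge0}\Big[\operatorname{tr}\ln(M_zM_z^\dagger+t)-t\Big],\qquad \rho=\frac1{4\pi}\nabla^2U. \tag{2.5}$$

The maximum is attained in $[0,1]$, so $U$ is continuous. By the Cauchy–Binet formula each bracket is subharmonic, and hence so is $U$. Since $U=\ln|z|^2+O(1)$ at infinity, $\rho$ is a probability measure.

This is the AFM density. The maximizing $t$ is positive exactly where $\|M_z^{-1}\|_F>1$, and there it solves their equation $\operatorname{tr}(M_zM_z^\dagger+t)^{-1}=1$.

The empirical counterpart of $U$ is $u(z)=N^{-1}\ln|\det(M_z-J)|^2$. For a fixed disk $\mathcal D\subset\mathbb C$, we measure the error by

$$\Delta(J)=\int_{\mathcal D}|u-U|\,d^2z+[u(0)-U(0)]_+ . \tag{2.6}$$

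We write $\Delta_x$ and $\rho_x$ when the triple is that of the state $x$. If $\lambda_\alpha$ are the eigenvalues of $A$, and $F$ is a $C^2$ function supported in $\mathcal D$, then

$$\Big|\frac1N\sum_\alpha F(\lambda_\alpha)-\int F\,d\rho\Big|\le\frac{\|\nabla^2F\|_\infty}{4\pi}\,\Delta. \tag{2.7}$$

**Theorem 1.** *Fix $K$, $\mathcal D$ and $\epsilon>0$. With high probability, every regular equilibrium $x$ of (2.1) satisfies $\Delta_x(J)\le\epsilon$. In particular, for each continuous, compactly supported $F$,*

$$\sup_{x\ \mathrm{regular\ equilibrium}}\Big|\frac1N\sum_\alpha F(\lambda_\alpha(x))-\int F\,d\rho_x\Big|\longrightarrow0$$

*in probability. The convergence is uniform over all networks (2.1).*

Nothing is assumed about the number, uniqueness or nondegeneracy of the equilibria. The same estimates apply away from equilibrium to any state that is sufficiently spread out.

**Theorem 2.** *Let $x$ be a random state. Suppose that, for $J$ in a set of probability tending to one, the conditional law of $x$ given $J$ has density at most $\exp(N^{8/7})$. Then the probability that $|x|\le N^K$, the triple of $x$ is admissible, and $\Delta_x(J)>\epsilon$ tends to zero.*

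For example, let $\Omega=\mathbb R^N$, let $L$ be constant, and let $\|M\|,\|L\|,\|R\|\le K$ everywhere. Then (2.2) is the Jacobian at every state. When $\|J\|_F\le2$, the flow contracts volumes at rate at most $CN$. So if $x(0)$ is independent of $J$ and has density at most $N^{KN}$, Theorem 2 applies to $x(t)$ at any prescribed time $t\le N^{1/8}$, whether or not the dynamics is chaotic.

### B. Stability

Let $G(z)=M_z^{-1}=R(z-M)^{-1}L$. The AFM criterion predicts instability when $\|G(z)\|_F>1$ somewhere in the right half-plane.

**Corollary 1.** *Fix $K$ and $\epsilon>0$. There is $c>0$ such that, with high probability, every regular equilibrium with the following two properties has at least $cN$ eigenvalues with positive real part:*

*(i) $\|G(z)\|_F\le1$ whenever $\operatorname{Re}z>0$ and $|z|\ge K$;*

*(ii) $\|G(z)\|\le K$ and $\|G(z)\|_F\ge1+\epsilon$ throughout some open disk of radius $\epsilon$ in the right half-plane.*

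### C. Some specific examples

#### 1. Lotka–Volterra communities

Consider

$$\dot x=\operatorname{diag}(x)\,(b+Wx+\sigma Jx),\qquad x\in[0,\infty)^N, \tag{2.8}$$

with deterministic $b$, $\|W\|\le N^K$ and fixed $\sigma>0$. At an equilibrium with set of survivors $S=\{i:x_i>0\}$, the community matrix is $\operatorname{diag}(x_S)(W_{SS}+\sigma J_{SS})$. Now $S$ also depends on $J$.

**Corollary 2.** *Fix $K$ and $\epsilon>0$. The following hold with high probability.*

*(a) The conclusion of Theorem 1 holds, in dimension $|S|$, for the community matrices of all equilibria with $|S|\ge\epsilon N$ and $N^{-K}\le|x|\le N^K$. The relevant triple is $M=\operatorname{diag}(x_S)W_{SS}$, $L=\sigma\sqrt{|S|/N}\operatorname{diag}(x_S)$, $R=\mathbf 1$.*

*(b) If $W=-\mathbf 1$, every equilibrium with $N^{-1}\sum_ix_i\le K$ and*

$$\frac{\sigma^2}N\sum_i\Big(\frac{x_i}{x_i+\epsilon}\Big)^2\ge1+\epsilon \tag{2.9}$$

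*has at least $cN$ eigenvalues with positive real part.*

The sum in (2.9) counts the species that are not very rare. Part (b) is thus May's bound $\sigma^2|S|/N\le1$ for the communities that the dynamics can actually support.

#### 2. Rate networks with structured mean connectivity

Consider

$$\dot x=-x+(W+gJ)\tanh x, \tag{2.10}$$

where $g>0$ is fixed. The real deterministic matrix $W$ may be nonnormal, and satisfies

$$\|W\|\le K,\qquad v^TWv\le(1-\kappa)|v|^2\quad\text{for all }v\in\mathbb R^N, \tag{2.11}$$

for a fixed $\kappa>0$. Set

$$\Gamma=g\sup_{\omega\in\mathbb R}\big\|(1+i\omega-W)^{-1}\big\|_F .$$

**Theorem 3.** *Assume in addition that $\mathbb EX^4<\infty$, and fix $\epsilon>0$. There is $c>0$ such that the following hold with high probability.*

*(a) If $\Gamma\le1-\epsilon$, the origin is asymptotically stable.*

*(b) If $\Gamma\ge1+\epsilon$, every equilibrium has at least $cN$ eigenvalues with positive real part. Consequently, for Lebesgue-almost every initial condition the trajectory does not converge.*

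*(c) Whatever the value of $\Gamma$, every equilibrium with $|\tanh x|^2\ge\epsilon N$ has at least $cN$ eigenvalues with positive real part.*

A calculation at the origin therefore decides whether any stable equilibrium exists. For $W=0$ the threshold is $g=1$ [2]. For the clustered network of Refs. [3,5], where $W=a\mathbf 1$, it is $g+a=1$ throughout the range $a<1$. For a feedforward chain with weights $|w|<1$ it is $g^2+w^2=1$, although all eigenvalues of $W$ vanish.

Part (a) is close to known results on the absence of outliers [18], and we include it for completeness.

## III. DERIVATION OF THE SPECTRAL DENSITY

### A. An estimate for fixed $M$, $L$ and $R$

Call $\hat J$ a *column modification* of $J$ if, for some fixed $j$, it agrees with $J$ outside column $j$, and each $\hat J_{ij}$ is a Borel function of the $i$th row of $J$. The rows of $\hat J$ are then independent. The matrix $J$ is itself a column modification.

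Given $0<\eta<1/17$, choose a bounded Borel function $\tau$ such that $\tau(X)$ has mean zero and variance one, and $\mathbb E(X-\tau(X))^2<\eta^4$. For any real matrix $Z$, put $Z^\circ_{ij}=N^{-1/2}\tau(\sqrt NZ_{ij})$, and let

$$\mathcal G_N=\{Z:\|Z-Z^\circ\|_F\le\eta^2\}.$$

By the law of large numbers, $J\in\mathcal G_N$ with high probability. For large $N$, every $Z\in\mathcal G_N$ has $\|Z\|\le N$.

**Proposition 1.** *Fix $K$, $\mathcal D$ and $\epsilon$. Take $\eta$ small enough, and any $\tau$ as above. For large $N$, every admissible triple and every column modification satisfy*

$$\mathbb P\big(\hat J\in\mathcal G_N,\ \Delta(\hat J)>\epsilon\big)\le\exp(-cN^{7/6}). \tag{3.1}$$

Replacing $(M,L,R)$ by $(RMR^{-1},RL,\mathbf 1)$ leaves $M_z$ unchanged. In proving the proposition we may therefore assume $R=\mathbf 1$ and $\|M\|,\|L\|\le N^K$. Put

$$Y(z)=M_z-\hat J=L^{-1}(z-\hat A),\qquad \hat A=M+L\hat J,$$

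and let $s_1(z)\le\dots\le s_N(z)$ be the singular values of $Y(z)$.

We use the following theorem of Rudelson and Vershynin [19]: the orthogonal projection of $(X_{11},\dots,X_{1N})$ onto any real $d$-dimensional subspace has density at most $(C\|p\|_\infty)^d$.

**Lemma 1.** *There is $c_0\in(0,1]$, depending only on $p$, with the following property. Let $y$ be a row of $\hat J$, let $b$ be a fixed complex row vector, and let $V\subset\mathbb C^N$ be a fixed subspace of dimension $d\ge2$. Then, with $t_d=c_0\sqrt{d/N}$,*

$$\mathbb P\Big(\sup_{v\in V,\,|v|=1}|(b-y)v|\le t\Big)\le(t/t_d)^{d-1}.$$

*Proof.* Choose a $(d-1)$-dimensional subspace of $V$ whose vectors have zero $j$th coordinate, and let $\Pi$ be the orthogonal projector onto it. On this subspace $y$ acts as the corresponding row of $J$, so we may assume that $y$ is that row.

The real symmetric matrix $\operatorname{Re}\Pi=(\Pi+\bar\Pi)/2$ dominates $\Pi/2$. It therefore has $d-1$ orthonormal real eigenvectors with eigenvalues at least $1/2$. Call their span $V_1$.

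If two real rows $y,y'$ both satisfy the event, then

$$(y-y')(\operatorname{Re}\Pi)(y-y')^T=|(y-y')\Pi|^2\le4t^2.$$

So the event confines the projection of $y$ onto $V_1$ to a fixed ball of radius $3t$. Multiplying the volume of this ball by the density bound proves the lemma. ∎

### B. The least singular value

**Lemma 2.** *Let $\mathcal B=\{z\in\mathcal D:s_1(z)\le e^{-N^{2/3}}\}$. For large $N$,*

$$\mathbb P\big(\operatorname{area}\mathcal B>1/N,\ \|\hat J\|\le N\big)\le\exp(-cN^{7/6}).$$

*Proof.* Put $m=\lfloor\sqrt N\rfloor$ and $\delta=\sqrt N e^{-N^{2/3}}$. Note that $N^{Cm}\delta\to0$ for every fixed $C$.

*Reduction to one row.* For each $i$, let $v^{(i)}(z)$ be a unit vector annihilated by all rows of $Y(z)$ other than row $i$. Choose it as a Borel function of $z$ and those rows. Let

$$\mathcal B_i=\{z\in\mathcal D:|Y(z)v^{(i)}(z)|\le\delta\}.$$

If $z\in\mathcal B$, the left singular vector for $s_1(z)$ has a coordinate of modulus at least $N^{-1/2}$. The corresponding row lies within $\delta$ of the span of the others. (This is the distance argument of Ref. [20].) Hence $\mathcal B\subset\bigcup_i\mathcal B_i$, and it suffices to bound the probability that a given $\mathcal B_i$ has area greater than $N^{-2}$.

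Call $(z_1,\dots,z_m)$ separated if its points are at mutual distance at least $N^{-2}$. If $\operatorname{area}\mathcal B_i>N^{-2}$, the separated tuples in $\mathcal B_i^m$ have measure at least

$$(N^{-2}-m\pi N^{-4})^m\ge(2N^2)^{-m}.$$

By Markov's inequality and Fubini's theorem, at the cost of a factor $N^{Cm}$ it is enough to prove

$$\mathbb P\big(z_1,\dots,z_m\in\mathcal B_i,\ \|\hat J\|\le N\big)\le\exp(-cN^{7/6}) \tag{3.2}$$

for each fixed separated tuple in $\mathcal D^m$.

*The null vectors are linearly independent.* Condition on all rows except row $i$. This fixes the vectors $v_a=v^{(i)}(z_a)$. If the event in (3.2) is still possible, choose one value of row $i$ that realizes it. For this value, $\|\hat A\|\le N^C$ and $|(\hat A-z_a)v_a|\le N^K\delta$.

Let $P_a(z)=\prod_{b\ne a}(z-z_b)/(z_a-z_b)$. Expanding $P_a(\hat A)-P_a(z_b)$ as a telescoping sum gives

$$\|P_a(\hat A)\|\le N^{Cm},\qquad |P_a(\hat A)v_b-\delta_{ab}v_b|\le N^{Cm}\delta,$$

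where $\delta_{ab}$ is the Kronecker symbol. Apply $P_a(\hat A)$ to $v=\sum_b\alpha_bv_b$, choosing $a$ to maximize $|\alpha_a|$. We obtain

$$\max_b|\alpha_b|\le2N^{Cm}|v|. \tag{3.3}$$

This inequality concerns only the $v_b$, so it holds whatever the actual value of row $i$. In particular, $V=\operatorname{span}(v_b)$ has dimension $m$.

*Using the randomness of row $i$.* Choose a row vector $b$ with $bv_a=(M_{z_a}v_a)_i$ for all $a$. Let $y$ be row $i$ of $\hat J$. On the event in (3.2), $|(b-y)v_a|\le\delta$ for every $a$. By (3.3), $|(b-y)v|\le2mN^{Cm}\delta$ for every unit vector $v\in V$. Lemma 1 bounds the conditional probability of this by

$$\big(N^{C'm}e^{-N^{2/3}}\big)^{m-1}\le\exp(-cN^{7/6}).\qquad∎$$

### C. The other small singular values

The next lemma is related to the overcrowding estimates of Ref. [21]. Put $k=\lceil N^{1/4}\rceil$.

**Lemma 3.** *Fix $z$. Except with probability $\exp(-cN^{7/6})$, for all $1\le n\le N$,*

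$$\sum_{i\le n}\ln\frac1{s_i}\le k\Big[\ln\frac1{s_1}\Big]_++Cn\ln\frac{eN}n+N^{11/12}, \tag{3.4}$$

*where $C$ depends only on $p$.*

*Proof.* We may assume that $Y$ is invertible, since otherwise the right side is infinite. For $S=\{i_1<\dots<i_n\}$, let $d_{S,l}$ be the distance from row $i_l$ of $Y$ to the span of the rows with indices outside $\{i_1,\dots,i_l\}$.

The $n$th elementary symmetric function of the $s_i^{-2}$ is the sum of the principal $n\times n$ minors of $(YY^\dagger)^{-1}$. By Jacobi's identity for complementary minors,

$$\prod_{i\le n}s_i^{-2}\le\sum_{|S|=n}\frac{\det(YY^\dagger)_{S^cS^c}}{\det YY^\dagger}=\sum_{|S|=n}\ \prod_{l=1}^n d_{S,l}^{-2}. \tag{3.5}$$

Fix $S$. Reveal the rows outside $S$ first, and then rows $i_n,i_{n-1},\dots,i_1$ in turn. When row $i_l$ is about to be revealed, the known rows have a common kernel of dimension at least $l$. The distance $d_{S,l}$ is the norm of row $i_l$ as a functional on that kernel.

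For $l>k$, Lemma 1 shows that $e_l=[\ln(t_l/d_{S,l})]_+$ exceeds $t$ with conditional probability at most $e^{-kt}$. So the conditional expectation of $e^{ke_l/2}$ is at most 2, and

$$\mathbb P\Big(\sum_{k<l\le n}e_l>N^{11/12}\Big)\le2^Ne^{-N^{7/6}/2}.$$

Take a union bound over all $2^N$ sets $S$. For $l\le k$ use $d_{S,l}\ge s_1$. Finally, both $\ln\binom Nn$ and $\sum_{l\le n}\ln(1/t_l)$ are at most $Cn\ln(eN/n)$. Substituting in (3.5) gives (3.4). ∎

### D. Proof of Proposition 1

Write $\ell_\eta(Y)=\operatorname{tr}\ln(YY^\dagger+\eta^2)$. The function $s\mapsto\ln(s^2+\eta^2)$ has Lipschitz constant $1/\eta$. The Hoffman–Wielandt inequality for singular values therefore gives

$$|\ell_\eta(Y)-\ell_\eta(Y')|\le\|Y-Y'\|_F/\eta. \tag{3.6}$$

The following lemma is proved in Appendix A.

**Lemma 4.** *Fix $\tau$ and $\eta'\in(0,1]$. For large $N$, uniformly in the complex matrix $B$,*

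$$\Big|\ell_{\eta'}(B-J^\circ)-\max_{t\ge0}\big[\operatorname{tr}\ln(BB^\dagger+t)-t\big]\Big|\le4\eta',$$

*except with probability $Ce^{-cN^2}$.*

Call $z$ *good* if three conditions hold:

- $s_1(z)>e^{-N^{2/3}}$;
- inequality (3.4) holds at $z$;
- the conclusion of Lemma 4 holds for $B=M_z$, with both $\eta'=\eta$ and $\eta'=2\eta$.

Combine Lemma 2 with Lemmas 3 and 4, applying Fubini's theorem and Markov's inequality to the latter two. Outside an event of probability $\exp(-cN^{7/6})$, either $\hat J\notin\mathcal G_N$, or the points of $\mathcal D$ that are not good have area at most $2/N$. We may also require the conclusion of Lemma 4 at $z=0$.

Suppose now that $\hat J\in\mathcal G_N$. The matrices $\hat J^\circ$ and $J^\circ$ differ in one column, by entries of size $O(N^{-1/2})$. Thus $\|\hat J-J^\circ\|_F\le2\eta^2$ for large $N$. By (3.6), at a good point

$$|\ell_\eta(Y)-U|\le6\eta,\qquad \ell_{2\eta}(Y)-\ell_\eta(Y)\le15\eta. \tag{3.7}$$

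The same bounds hold at $z=0$. Since $u\le\ell_\eta(Y)$, they give $u(0)\le U(0)+6\eta$.

Let $n$ be the number of singular values below $\eta$. Each contributes at least $N^{-1}\ln(5/2)$ to $\ell_{2\eta}-\ell_\eta$, so $n\le17\eta N$. We also have

$$\ln\Big(1+\frac{\eta^2}{s^2}\Big)\le\begin{cases}\ln\dfrac{s^2+4\eta^2}{s^2+\eta^2},&s\ge\eta,\\[2mm] 2\ln(1/s),&s<\eta.\end{cases}$$

Hence, by (3.4) and (3.7), at a good point

$$0\le\ell_\eta(Y)-u\le15\eta+\frac2N\sum_{i\le n}\ln\frac1{s_i}\le C\eta\ln\frac1\eta+CN^{-1/12}.$$

Here $C$ does not depend on $\eta$ or $\tau$. The good points thus contribute at most $\epsilon/2$ to $\Delta$ when $\eta$ is small and $N$ is large.

It remains to treat the other points. Add $N^{-1}\ln|\det L|^2$ to both $u$ and $U$. The first becomes $N^{-1}\ln|\det(z-\hat A)|^2$. The second becomes

$$\max_{0\le t\le1}\Big\{\operatorname{tr}\ln\big[(z-M)(z-M)^\dagger+tLL^\dagger\big]-t\Big\},$$

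which lies between $N^{-1}\ln|\det(z-M)|^2$ and $C\ln N$ on $\mathcal D$. All eigenvalues of $\hat A$ and $M$ have modulus at most $N^C$. It follows that $\|u-U\|_{L^2(\mathcal D)}\le C\ln N$. By the Cauchy–Schwarz inequality, a set of area $2/N$ contributes $o(1)$ to $\Delta$. ∎

### E. Passing to states that depend on $J$

For a state with $\phi(x)\ne0$, let $j=j(x)$ be the first index maximizing $|\phi_j(x)|$. Define $\hat J(x)$ by replacing column $j$ of $J$ with

$$\Psi(x)=\frac1{\phi_j(x)}\Big(h(x)-\sum_{l\ne j}\phi_l(x)J_{\cdot l}\Big).$$

For fixed $x$ this is a column modification. Moreover, $x$ is an equilibrium exactly when $J=\hat J(x)$. Put

$$w(x)=\prod_{i=1}^N\frac{\sqrt N}{|\phi_j(x)|}\,p\big(\sqrt N\,\Psi_i(x)\big).$$

Then $\mathbb Ew(x)=\prod_ip_x(h_i(x))$, where $p_x$ is the density of $\sum_lJ_{1l}\phi_l(x)$, as given by the convolution formula.

**Lemma 5.** *Let $\mathcal S$ be a Borel set of pairs $(x,J)$ with $\phi(x)\neq0$. The probability that some equilibrium $x$ has $(x,J)\in\mathcal S$ is at most*

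$$\int_\Omega\mathbb E\Big[\mathbf 1_{\mathcal S}\big(x,\hat J(x)\big)\,\big|\det\big(Dh(x)-\hat J(x)R(x)\big)\big|\,w(x)\Big]\,dx. \tag{3.8}$$

*Proof.* Fix $j$ and condition on the other columns. With this $j$, the map $\Psi$ is then deterministic and $C^1$ on $\{\phi_j\ne0\}$. Differentiating the identity $\hat J(x)\phi(x)=h(x)$ gives $D\Psi=(Dh-\hat JR)/\phi_j$.

Let $E=\{x:j(x)=j,\ (x,\hat J(x))\in\mathcal S\}$, a set determined by the conditioning. An equilibrium of the required kind with $j(x)=j$ exists only if $J_{\cdot j}\in\Psi(E)$. Let $P$ be the density of the column $J_{\cdot j}$. By the area formula, this event has conditional probability at most

$$\int_EP(\Psi(x))\,|\det D\Psi(x)|\,dx.$$

Now average over the other columns and sum over $j$. ∎

*Proof of Theorem 1.* Let $\mathcal S$ consist of the pairs for which $x$ is regular, $J\in\mathcal G_N$ and $\Delta_x(J)>\epsilon$. By (2.4), the volume of the regular states is at most $N^{CN}$. The same bound holds for $w(x)$ and for the determinant in (3.8), wherever the indicator is nonzero. Proposition 1 applies to $\hat J(x)$ for each fixed $x$. Therefore

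$$\mathbb P\big(J\in\mathcal G_N\text{ and some regular equilibrium has }\Delta_x>\epsilon\big)\le N^{CN}e^{-cN^{7/6}}. \tag{3.9}$$

Since $J\in\mathcal G_N$ with high probability, the first assertion follows. The second follows from (2.7) and uniform approximation of $F$. ∎

*Proof of Theorem 2.* Restrict to $J\in\mathcal G_N$ for which the density bound holds. The probability in question is then at most

$$e^{N^{8/7}}\int\mathbb P\big(J\in\mathcal G_N,\ \Delta_x(J)>\epsilon\big)\,dx,$$

where the integral is over states with $|x|\le N^K$ and admissible triple. By Proposition 1 with $\hat J=J$, this tends to zero. ∎

## IV. DERIVATION OF THE INSTABILITY CRITERION

We prove a deterministic statement, which together with Theorem 1 gives Corollary 1:

*There are $c,\epsilon'>0$ and a disk $\mathcal D$, depending only on $K$ and $\epsilon$, such that (i), (ii) and $\Delta\le\epsilon'$ force at least $cN$ eigenvalues into the open right half-plane.*

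Define

$$\Theta(z)=U(z)-\frac1N\ln|\det M_z|^2=\max_{0\le t\le1}\Big[\operatorname{tr}\ln(1+tGG^\dagger)-t\Big].$$

Since $\ln(1+y)\le y$,

$$0\le\Theta(z)\le\big[\|G(z)\|_F^2-1\big]_+. \tag{4.1}$$

Thus $\Theta=0$ in the region described in (i). On the disk in (ii), the inequality $\ln(1+y)\ge y-y^2/2$ gives

$$\Theta\ge\max_{t\ge0}\big(2\epsilon t-K^4t^2/2\big)=2\epsilon^2/K^4.$$

Take $F(z)=[\operatorname{Re}z]_+^3\,\zeta(z)$, where $\zeta\ge0$ is smooth, compactly supported, and equal to one for $|z|\le K+1$. Let $\mathcal D$ contain its support. Then

$$\int F\,d\rho=\frac1N\sum_\alpha F\big(\lambda_\alpha(M)\big)+\frac1{4\pi}\int\Theta\,\nabla^2F\,d^2z.$$

The first term is nonnegative. In the second, the integrand vanishes outside the right half of the disk $|z|\le K$, and there $\nabla^2F=6\operatorname{Re}z\ge0$. The disk in (ii) lies in this half-disk, by (i), and contributes a positive constant.

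By (2.7), $N^{-1}\sum_\alpha F(\lambda_\alpha)$ is therefore bounded below by a positive constant when $\epsilon'$ is small. As $F$ is bounded and vanishes for $\operatorname{Re}z\le0$, the statement follows. ∎

## V. CALCULATIONS FOR THE SPECIFIC EXAMPLES

### A. Lotka–Volterra communities

Fix $S$ with $|S|\ge\epsilon N$. On the corresponding open face, (2.8) is a network of the form (2.1) in dimension $|S|$. Its random matrix is $\sqrt{N/|S|}\,J_{SS}$, its nonlinearity is $\phi=x_S$, and its triple is the one stated in Corollary 2. The equilibria under consideration are regular after enlarging $K$.

Choose $\tau$ with $\mathbb E(X-\tau(X))^2<\epsilon^2\eta^4$. With high probability $\|J-J^\circ\|_F\le\epsilon\eta^2$. On this single event, all the rescaled submatrices belong to their respective sets $\mathcal G_{|S|}$. Summing (3.9) over the at most $2^N$ sets $S$ proves (a).

For (b), we have $G(z)=\sigma\sqrt{|S|/N}\operatorname{diag}\big(x_i/(z+x_i)\big)_{i\in S}$. For $\operatorname{Re}z>0$, this gives $\|G\|\le\sigma$ and

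$$\|G(z)\|_F^2=\frac{\sigma^2}N\sum_{i\in S}\frac{x_i^2}{|z+x_i|^2}\le\frac{\sigma^2K}{2|z|}.$$

So (i) holds with a suitable constant. On the disk $|z-\epsilon/2|<\epsilon/2$ we have $|z+x_i|\le x_i+\epsilon$, so (2.9) gives (ii), again with suitable constants.

Condition (2.9) also forces $|S|\ge N/\sigma^2$ and $|x|\ge c$, so part (a) applies. The full Jacobian is block triangular, with the community matrix as a diagonal block. Section IV now proves (b). ∎

### B. Rate networks

We prove Theorem 3(c) and then 3(b). Part (a) is proved in Appendix B. By the fourth moment assumption, $\|J\|\le3$ with high probability [22], and we work on this event.

Write $r=\tanh x$. Then (2.10) has the form (2.1) with

$$L=g\mathbf 1,\quad \phi=r,\quad h=(x-Wr)/g,\quad R=\operatorname{diag}(1-r_i^2),\quad M=-\mathbf 1+WR.$$

Here $RMR^{-1}=-\mathbf 1+RW$ is bounded, and every equilibrium has $|x|\le C\sqrt N$. So every equilibrium with $|r|\ge N^{-2}$ is regular, after enlarging $K$.

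#### 1. Deterministic bounds

For $\operatorname{Re}z\ge0$,

$$G(z)=g\big[(z+1)R^{-1}-W\big]^{-1},\qquad (z-M)^{-1}=\frac{1+WG(z)/g}{z+1}.$$

By (2.11), the matrix in square brackets has Hermitian part at least $\kappa$. Hence $\|G\|\le g/\kappa$, and both $\|(z-M)^{-1}\|$ and $\|G(z)\|$ are at most $C/|z+1|$. The resolvent identity then shows that $G$ is Lipschitz in $z$ in operator norm, and that for two states $x,x'$,

$$\|G_x(z)-G_{x'}(z)\|_F\le C\,|r-r'|/\sqrt N. \tag{5.1}$$

Thus condition (i) of Corollary 1 always holds. Condition (ii) holds, with constants depending on $\delta$, whenever $\|G(i\omega)\|_F^2\ge1+\delta$ for some real $\omega$.

The derivative $Dh=-M/g$ has a uniformly bounded inverse, so $h$ is a diffeomorphism of $\mathbb R^N$ by Hadamard's theorem. We use $\xi=h(x)$ as the coordinate and define

$$\psi(\xi)=r,\qquad q(\xi)=|\psi(\xi)|^2/N,\qquad \chi(\xi)=\|D\psi(\xi)\|_F^2 .$$

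The map $\psi$ is odd, $|\psi_i|\le1$, and $D\psi=G(0)$. By (5.1), $q$ and $\chi$ are Lipschitz functions of $\xi$ with constant $C/\sqrt N$.

They are also insensitive to arbitrary changes in a few coordinates. Suppose $\xi$ and $\xi'$ agree outside a set $S$, and put $d=r-r'$. Since $d_i(x_i-x_i')\ge d_i^2$,

$$0=g\,d_{S^c}\cdot(\xi-\xi')_{S^c}\ge\kappa|d_{S^c}|^2-K|d_{S^c}||d_S|.$$

As $|d_S|\le2\sqrt{|S|}$, we obtain

$$|q(\xi)-q(\xi')|+|\chi(\xi)-\chi(\xi')|\le C\sqrt{|S|/N}. \tag{5.2}$$

#### 2. A strict Poincaré inequality

We may assume $\epsilon<1$. Let $\xi$ have iid centered Gaussian coordinates with variance $\nu\in[\epsilon,1]$ and density $\gamma_\nu$. Let $\psi_i^{(1)}$ be the linear term in the Hermite expansion of $\psi_i$. Since $\psi_i$ is odd, all other terms have degree at least three. Therefore

$$\nu\,\mathbb E|\nabla\psi_i|^2\ge\mathbb E\psi_i^2+2\,\mathbb E\big(\psi_i-\psi_i^{(1)}\big)^2 .$$

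If $\mathbb E\psi_i^2\ge\epsilon/4$, the last expectation is at least a constant $c(\epsilon)>0$. To see this, there are two cases:

- If the Gaussian variable $\psi_i^{(1)}$ has variance at most $\epsilon/8$, the expectation is at least $\epsilon/8$.
- Otherwise, use $|\psi_i-\psi_i^{(1)}|\ge[\,|\psi_i^{(1)}|-1]_+$.

If $\mathbb Eq\ge\epsilon/2$, at least $\epsilon N/4$ indices have $\mathbb E\psi_i^2\ge\epsilon/4$. In that case $\nu\,\mathbb E\chi\ge\mathbb Eq+c_1$ for some $c_1=c_1(\epsilon)>0$.

Set $\delta_0=\min(\epsilon,c_1)/6$. For each $\nu$, it follows that either $|\mathbb Eq-\nu|\ge3\delta_0$ or $\mathbb E\chi\ge1+3\delta_0$. Gaussian concentration now gives

$$\gamma_\nu^{\otimes N}(\mathcal E_\nu)\le2e^{-c_2N},\qquad \mathcal E_\nu=\{|q-\nu|\le2\delta_0,\ \chi\le1+2\delta_0\}, \tag{5.3}$$

with $c_2>0$ independent of $\nu$.

#### 3. Proof of part (c)

Put $\delta=\min(\delta_0,c_2/4)$. Corollary 1 covers all equilibria with $q\ge\epsilon$ and $\chi>1+\delta$. It remains to show that, with high probability, no equilibrium has $\xi=h(x)$ in

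$$\mathcal E=\{|\xi|\le3\sqrt N,\ q\ge\epsilon,\ \chi\le1+\delta\}.$$

The restriction on $|\xi|$ is automatic, because $\xi=Jr$ at an equilibrium.

Use the second term of (2.6) in Theorem 1, together with (4.1). With high probability, every such equilibrium has $|\det(1-JG(0))|\le e^{\delta N}$. Moreover, $Dh-JR=(1-JG(0))\,Dh$. Lemma 5 and the change of variables $\xi=h(x)$ therefore bound the probability of such an equilibrium by

$$o(1)+e^{\delta N}\int_{\mathcal E}\prod_ip_x(\xi_i)\,d\xi,\qquad x=h^{-1}(\xi). \tag{5.4}$$

Here $p_x$ is the density of $\sqrt q\sum_la_lX_{1l}$, with $\sum_la_l^2=1$ and $|a_l|\le(\epsilon N)^{-1/2}$. We claim that $\|p_x-\gamma_q\|_\infty\to0$, uniformly on $\mathcal E$.

Let $\hat p\in L^2$ be the characteristic function of $X$. The product $\prod_l\hat p(a_lt)$ tends to $e^{-t^2/2}$ locally uniformly. Choose $s_0>0$ and $\vartheta<1$ such that $|\hat p(s)|\le e^{-s^2/4}$ for $|s|\le s_0$ and $|\hat p(s)|\le\vartheta$ for $|s|>s_0$. Hölder's inequality with exponents $a_l^{-2}$ gives

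$$\int_{|t|>T}\prod_l|\hat p(a_lt)|\,dt\le\int_{|t|>T}e^{-t^2/4}\,dt+\max_{a_l\ne0}\frac{\vartheta^{\,a_l^{-2}-2}}{|a_l|}\,\|\hat p\|_2^2 .$$

The last term tends to zero, and Fourier inversion proves the claim.

Fix $\beta\in(0,1]$. For large $N$, we can now split $\mathcal E$ into a bounded number of pieces such that on each piece, for one value $\nu\in[\epsilon,1]$, we have $|q-\nu|\le\delta_0$ and $p_x\le\gamma_\nu+\beta$. On each piece, expand

$$\prod_i\big(\gamma_\nu(\xi_i)+\beta\big)=\sum_S\beta^{|S|}\prod_{i\notin S}\gamma_\nu(\xi_i).$$

When $|S|=n$, the coordinates $\xi_S$ range over a ball of volume at most $(CN/n)^{n/2}$. So the terms with $|S|=n$ contribute at most

$$\big[C\beta(N/n)^{3/2}\big]^n \tag{5.5}$$

times the largest Gaussian measure of a section of the piece at fixed $\xi_S$. For $n=0$, read (5.5) as one.

Choose $\theta>0$ so small that, for $n\le\theta N$, the right side of (5.2) is at most $\delta_0$, and (5.5) is at most $e^{c_2N/2}$ for all $\beta\le1$. For these $n$, the product of any section with $\mathbb R^S$ is contained in $\mathcal E_\nu$. By (5.3), the section has measure at most $2e^{-c_2N}$.

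Next choose $\beta$ so small that (5.5) is at most $e^{-c_2N}$ for all $n>\theta N$. The integral in (5.4) is then at most $CNe^{-c_2N/2}$. Since $\delta\le c_2/4$, the bound (5.4) tends to zero. ∎

#### 4. Proof of part (b)

Choose $\epsilon_1>0$ so small that, by (5.1), every state with $q\le\epsilon_1$ has $\sup_\omega\|G(i\omega)\|_F\ge1+\epsilon/2$. Part (c) covers the equilibria with $q\ge\epsilon_1$. Corollary 1 covers those with $q\le\epsilon_1$ and $|r|\ge N^{-2}$. The origin is covered by Proposition 1 with $\hat J=J$ and by Sec. IV.

There are no other equilibria. By the density bound of Ref. [19] with $d=1$, each row of $1-W-gJ$ lies within $t$ of the span of the others with probability at most $Ct\sqrt N$. Hence the least singular value of this matrix is at least $N^{-3}$ with probability $1-O(1/N)$. At an equilibrium,

$$(1-W-gJ)x=(W+gJ)(\tanh x-x),$$

so $N^{-3}|x|\le C|x|^3$. A nonzero equilibrium therefore has $|x|\ge cN^{-3/2}$, and so $|r|\ge N^{-2}$ for large $N$.

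Finally, apply the center-stable manifold theorem [23] to the time-one map. Each equilibrium has a neighborhood in which the forward orbits that never leave form a null set. Countably many such neighborhoods cover the equilibria. A convergent trajectory eventually stays in one of them, and preimages of null sets under the flow are null. ∎

## VI. CONCLUSIONS

For iid couplings with finite variance and a bounded density, the eigenvalue density at every regular equilibrium can be computed as if the equilibrium were independent of the couplings. The reason is that the equilibrium equation uses one linear condition per row of $J$. What is left of the randomness determines the density with a failure probability far too small to be offset by the number of equilibria.

Three limitations remain. Binary and diluted couplings have no density and are not covered. We give no rate of convergence. Finally, Theorem 1 does not control outliers, so in a general network it can certify instability but not stability. Theorem 3 avoids the last difficulty because the only equilibrium whose stability has to be proved is the origin.

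## APPENDIX A: THE REGULARIZED DETERMINANT

We prove Lemma 4, writing $\eta$ for $\eta'$. For bounded $B$, the limit is classical [24]. We need uniformity in $B$, and use a Hamilton–Jacobi argument in the spirit of Ref. [25]. Let

$$H=\begin{pmatrix}0&Y\\Y^\dagger&0\end{pmatrix},\qquad Q=(H-i\eta)^{-1},$$

so that $\ell_\eta(Y)=N^{-1}\ln|\det(H-i\eta)|$ and $\|Q\|\le1/\eta$.

*Concentration.* The function $\ln(s^2+\eta^2)$ has an integrable second derivative. It is therefore a difference of two even, convex, Lipschitz functions. As in Ref. [26], $\ell_\eta(B-J^\circ)$ is then a difference of two convex functions of the bounded variables $\tau(X_{ij})$, each with Lipschitz constant $C/N$. By Talagrand's inequality, it deviates from its mean by more than $\eta/2$ with probability at most $Ce^{-cN^2}$.

*Replacement by Gaussians.* The third derivative of $\ell_\eta$ with respect to one unnormalized entry is at most $CN^{-5/2}\eta^{-3}$. Replacing the $N^2$ entries one at a time by standard Gaussians changes the mean by $O(N^{-1/2})$.

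*The Gaussian mean.* For Gaussian $J$, let $f(\theta,y)=\mathbb E\,\ell_y(B-\sqrt\theta J)$, with $0\le\theta\le1$ and $y\ge\eta$. Now take $Q=(H-iy)^{-1}$ and write $j'=N+j$. The second derivative of $\ell_y$ in the real direction of $Y_{ij}$ is

$$-N^{-1}\big(2Q_{ii}Q_{j'j'}+Q_{ij'}^2+Q_{j'i}^2\big).$$

Both diagonal blocks of $Q$ have trace $iN\partial_y\ell_y/2$, and $\sum_{a,b}|Q_{ab}|^2\le2N/\eta^2$. The heat equation therefore gives

$$\partial_\theta f=\tfrac14\,\mathbb E(\partial_y\ell_y)^2+O(1/N).$$

By the Gaussian Poincaré inequality, $\partial_y\ell_y$ has variance $O(N^{-2})$. So along any $C^1$ path $y(\theta)\ge\eta$,

$$\frac{d}{d\theta}f(\theta,y(\theta))=\big(\tfrac12\partial_yf+\dot y\big)^2-\dot y^2+O(1/N), \tag{A1}$$

uniformly in $B$.

Integrating (A1) along the straight path from $\eta+s$ to $\eta$ gives

$$f(1,\eta)\ge\ell_{\eta+s}(B)-s^2-O(1/N)\qquad\text{for every }s\ge0.$$

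For the opposite bound, solve $\dot y=-\partial_yf/2$ backward from $y(1)=\eta$. The solution exists and stays at or above $\eta$, because $0\le\partial_yf\le2/y$. Put $s=y(0)-\eta$. Since $\int_0^1\dot y^2\,d\theta\ge s^2$, integrating (A1) gives the reverse inequality for this $s$. Thus

$$f(1,\eta)=\max_{s\ge0}\big[\ell_{\eta+s}(B)-s^2\big]+O(1/N).$$

The maximizer has $s\le1$, again because $\partial_y\ell_y\le2/y$. Hence this maximum exceeds $\max_{s\ge0}[\ell_s(B)-s^2]$ by an amount between $0$ and $2\eta+\eta^2\le3\eta$. Combining the three steps proves Lemma 4. ∎

## APPENDIX B: STABILITY OF THE ORIGIN

At the origin, $G(z)=g(z+1-W)^{-1}$ and $\det(z-A)=\det(z-M)\det(1-JG(z))$. If $\Gamma\le1-\epsilon$, the maximum principle gives $\|G(z)\|_F\le1-\epsilon$ for all $\operatorname{Re}z\ge0$. The function $G$ is Lipschitz and decays at infinity, uniformly in $N$.

By a finite net in $z$, Theorem 3(a) reduces to the following claim. *If $\|T\|\le C$ and $\|T\|_F\le1-\epsilon$, then with high probability $\|(1-JT)^{-1}\|\le C'(C,\epsilon)$.*

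We use a consequence of Ref. [27] (Theorem 2.1) and the spectral universality theorem of Ref. [28]. Let $Z=Z_0+\sum_\alpha y_\alpha Z_\alpha$ be a $2N\times2N$ Hermitian matrix, with deterministic Hermitian $Z_\alpha$ and independent, uniformly bounded, real $y_\alpha$ of mean zero and variance one. Suppose that:

- $\|\sum_\alpha Z_\alpha^2\|=O(1)$;
- $\max_\alpha\|Z_\alpha\|=O(N^{-1/2})$;
- the covariance matrix of the entries of $Z$ has norm $O(1/N)$.

Then, with high probability, the spectrum of $Z$ lies within $o(1)$ of that of the operator obtained by replacing the $y_\alpha$ with free standard semicircular elements.

The Hermitization of $1-J^\circ T$ satisfies these hypotheses. In its free version, $J^\circ$ is replaced by $a+b$, where

$$a=N^{-1/2}\sum_{i,j}E_{ij}\otimes l_{ij},\qquad b=N^{-1/2}\sum_{i,j}E_{ij}\otimes l_{ij}^\dagger .$$

Here $E_{ij}$ are matrix units, and $l_{ij}$ are creation operators on the full Fock space, with $l_{ij}^\dagger l_{km}=\delta_{ik}\delta_{jm}$. For any $N\times N$ matrix $B$, direct multiplication gives

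$$a^\dagger Ba=bBb^\dagger=\operatorname{tr}B,\qquad bBa=B^T/N.$$

It follows that $\|(aT)^n\|=\|T\|\,\|T\|_F^{n-1}$ and $\|bT\|=\|T\|_F$. So $1-aT$ and $1-bT$ have bounded inverses. Since

$$1-(a+b)T=(1-bT)(1-aT)-T^TT/N,$$

the free operator also has an inverse bounded in terms of $C$ and $\epsilon$. With high probability the same is true of $1-J^\circ T$, with a bound independent of $\tau$.

By Ref. [22], $\|J-J^\circ\|\le3\,[\mathbb E(X-\tau(X))^2]^{1/2}$ with high probability. Choosing $\tau$ to make this small proves the claim. ∎
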